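# Estimating the Shared Slope of Individualized Treatment Rules for Many Ordinal Treatments

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** Data duplication turns the choice among $K$ ordinal treatments into $K-1$ binary problems. In the linear case, their boundaries share one slope and have separate, unknown cut points. Each boundary carries information about the slope, but it is unclear how much of this information can be pooled. We answer this question for equally randomized trials with bounded rewards and a fixed number of covariates. We assume a regular design, separated cut points, a linear margin, and treatment contrasts of Hölder smoothness $s\in[1,2]$. Uniformly over all $K\ge2$, the minimax rate for the slope from $n$ patients is
$$n^{-1/2}+(nK)^{-s/(2s+1)}+n^{-s^2/(2s+1)},$$
up to a power of $\log n$ in the last term. Thus sufficiently many treatment levels give the parametric rate when $s>(1+\sqrt3)/2$, and no number of levels does so when $s<(1+\sqrt3)/2$. For $s>1$, the last term disappears if the cut points are known. For $40\le K\le n^{s/(2s+1)}$, the same bounds hold when the reward curves are unimodal and data duplication is Fisher consistent.

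## 1 Introduction

An individualized treatment rule (ITR) recommends a treatment from a patient's characteristics. When treatments are ordered, as doses are, an interpretable rule computes one score and compares it with a list of cut points. The slope of the score determines which patients should receive stronger treatment, and the cut points translate that ranking into treatment labels. Since ordinal labels have no numerical scale, the cut points must be learned along with the slope.

Chen, Fu, He, Kosorok and Liu (2017) proposed generalized outcome weighted learning (GOWL) for such rules. It combines outcome weighted learning (Zhao et al., 2012) with data duplication (Cardoso and Pinto da Costa, 2007), and fits $K-1$ parallel boundaries at once. They suggested parallelism as one reason for its good performance with many treatment levels. This raises a quantitative question. How much better can the slope be estimated from $K-1$ parallel boundaries than from one?

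Several groups of results bear on this question. For one boundary, the maximum score estimator (Manski, 1975) has rate $n^{-1/3}$ (Kim and Pollard, 1990). Under smoothness of order $s$, the optimal rate is $n^{-s/(2s+1)}$ (Horowitz, 1992, 1993); see Feng, Ning and Zhao (2022) for individualized thresholds. Lee (1992) extended maximum score to a fixed number of ordered categories, and Chen and Khan (2003) obtained root-$n$ rates for ordered responses under additional structure on the latent errors. Another group of results concerns combining estimators of the *same* boundary across subsamples (Shi, Lu and Song, 2018; Banerjee, Durot and Sen, 2019; Chen, Jing, Liu and Zhang, 2024). We know of no minimax result for a growing number of different parallel boundaries.

There are two challenges. First, every new boundary brings a new unknown cut point, as in the incidental parameter problem of Neyman and Scott (1948). Second, all boundaries are estimated from the same patients. When $K$ is large, neighboring binary problems cannot be treated as independent experiments.

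In this paper, we determine the minimax rate for every $K$, up to a logarithmic factor, under the conditions of Section 2.2. It is the single-boundary rate with $n$ replaced by $nK_{\rm eff}$, where
$$K_{\rm eff}=\min\{K,\ n^{s-1},\ n^{1/(2s)}\},\qquad 1\le s\le2.$$
Our first contribution is an estimator that corrects the bias of each boundary at several scales and then averages the slopes. Our second contribution is a lower bound that keeps all boundaries exactly parallel, however densely they are packed.

The estimator draws on higher order bias correction (Robins et al., 2008) and double sample splitting (Newey and Robins, 2018). The lower bound uses priors with matching moments (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). An error equal to the $s$th power of a nuisance rate also occurs for smooth functionals in Gaussian models (Ibragimov, Nemirovskii and Khas'minskii, 1987; Koltchinskii and Zhilova, 2021). The main new tool is Lemma S.3, which reconciles moment matching with a continuum of parallelism constraints.

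Section 2 reviews data duplication and specifies the model. Section 3 gives the estimator, and Section 4 states the theory. Section 5 concludes. Full proofs follow in the Supplementary Materials.

## 2 Parallel Boundaries for Ordinal Treatments

### 2.1 Data Duplication

We observe $n$ independent copies of $(X,A,R)$. The treatment $A$ is uniform on $\{1,\dots,K\}$ and independent of the covariates $X$. The reward $R$ lies in $[-1,1]$. Write $Q(x,a)=E(R\mid X=x,A=a)$. The $k$th duplicate has the contrast
$$\Delta_k=E(R\mid X,A>k)-E(R\mid X,A\le k)=E(Y_k\mid X),$$
where
$$Y_k=R\left\{\frac{K}{K-k}I(A>k)-\frac KkI(A\le k)\right\}.$$
Combining the binary decisions gives the rule $\mathcal D(X)=1+\sum_{k=1}^{K-1}I(\Delta_k>0)$.

Let $\mathcal D^*(x)$ maximize $Q(x,\cdot)$. The Fisher consistency condition in Theorem 4.2 of Chen et al. (2017), with its index inequality read as strict, is
$$\Delta_k>0\iff\mathcal D^*(X)>k,\qquad k=1,\dots,K-1.\tag{1}$$
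Under (1), $\mathcal D=\mathcal D^*$. We study the slope of $\mathcal D$ and return to (1) in Section 4.3.

### 2.2 The Model

Write $X=(U,V)$ with $U\in\mathbb R$ and $V\in[-1,1]^p$. We normalize the coefficient of $U$ to one, so the score is $Z=U+\beta^TV$, with $\beta\in[-1,1]^p$. We regard $\Delta_k$ as a function of $(Z,V)$. Let $\tilde V=(1,V^T)^T$ and $\mathcal K=\{k:K/4\le k\le3K/4\}$.

For $s\in[1,2]$ and $M\ge1$, let $\mathcal P_K$ consist of the distributions satisfying the following conditions.

* **(A1) Design.** The smallest eigenvalue of $E(\tilde V\tilde V^T)$ is at least $1/M$. Given $V=v$, $Z$ has a density $f(z\mid v)\le M$.
* **(A2) Parallel boundaries.** There are $c_1\le\dots\le c_{K-1}$ in $[-M,M]$ such that $\Delta_k$ has the sign of $Z-c_k$ almost surely, for every $k$.
* **(A3) Margin and separation.** For $k,l\in\mathcal K$, we have $|\Delta_k|\ge|Z-c_k|/M$ almost surely, and $|c_k-c_l|\ge|k-l|/(MK)$.
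* **(A4) Smoothness.** For $k\in\mathcal K$ and almost every $v$, on the interval $|z-c_k|\le1/M$, the density $f(\cdot\mid v)$ is $M$-Lipschitz and at least $1/M$, and
$$|\partial_z\Delta_k(z,v)|\le M,\qquad|\partial_z\Delta_k(z,v)-\partial_z\Delta_k(z',v)|\le M|z-z'|^{s-1}.$$

No smoothness in $v$ is assumed. Conditions (A3) and (A4) concern only the middle duplicates, for which $|Y_k|\le4$.

The weights in the GOWL objective correspond to $R\{I(A>k)-I(A\le k)\}$ in place of $Y_k$. All results below also hold for that choice. The upper bounds use only the boundedness of $Y_k$. In our lower bounds, the two contrasts differ by the factor $2(k/K)(1-k/K)$, which lies in $[3/8,1/2]$ on $\mathcal K$.

## 3 Estimation of the Shared Slope

If $|\mathcal K|>n$, we retain $n$ of its elements, spaced $\lfloor|\mathcal K|/n\rfloor$ apart. Otherwise we retain all of them. Let $N\asymp\min(K,n)$ be the number retained. In this section, $k$ ranges over these duplicates.

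Put $\theta_k=(-c_k,\beta^T)^T$, so that the $k$th boundary is $U+\theta_k^T\tilde V=0$. Split the sample into four nearly equal folds, and let $\mathbb P_n$ denote the average over the fold in use. For a smooth symmetric density $\kappa$ supported on $[-1,1]$ and a bandwidth $a$, define
$$\hat S_k(\theta,a)=\mathbb P_n\left[\frac{Y_k\tilde V}{a}\,\kappa\!\left(\frac{U+\theta^T\tilde V}{a}\right)\right],\qquad
\hat\Gamma_k(\theta,a)=-\mathbb P_n\left[\frac{Y_k\tilde V\tilde V^T}{a^2}\,\kappa'\!\left(\frac{U+\theta^T\tilde V}{a}\right)\right].$$

### 3.1 Preliminary Boundary Estimation

On fold 1, let $\theta_k^\circ$ maximize $\mathbb P_n[Y_kI(U+\theta^T\tilde V>0)]$ over $\Theta=[-M,M]\times[-1,1]^p$. When $s=1$, we take $\hat\beta$ to be the slope component of any one $\theta_k^\circ$.

When $s>1$, set $L=(\log n/n)^{1/(2s+1)}$ and take one Newton step on fold 2:
$$\tilde\Gamma_k=\hat\Gamma_k(\theta_k^\circ,L),\qquad\tilde\theta_k=\theta_k^\circ+\tilde\Gamma_k^{-1}\hat S_k(\theta_k^\circ,L).$$
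If some $\tilde\Gamma_k$ is singular, we return $\hat\beta=0$.

### 3.2 Bias Correction and Averaging

Let
$$h=\max\{L^s,(nN)^{-1/(2s+1)}\},\qquad \ell_j=2^jh,\qquad h_j=2^{-j}h^{1/s},$$
and let $J\ge0$ be the largest integer with $\ell_J\le L$.

On fold 3, compute $\hat e_k(a)=\tilde\Gamma_k^{-1}\hat S_k(\tilde\theta_k,a)$. On fold 4, compute $G_{k,j}=\hat\Gamma_k(\tilde\theta_k,\ell_j)$ for $0\le j\le J$. With $G_{k,J+1}=\tilde\Gamma_k$, set
$$\hat\theta_k=\tilde\theta_k+\hat e_k(h)-\tilde\Gamma_k^{-1}\sum_{j=0}^J(G_{k,j}-G_{k,j+1})\,\hat e_k(h_j).\tag{2}$$
The estimator $\hat\beta$ is the average of the slope components of the $\hat\theta_k$, projected onto $[-1,1]^p$.

The sum in (2) corrects the product of the errors in $\tilde\Gamma_k$ and $\tilde\theta_k$, which averaging need not reduce. Pairing a small $\ell_j$ with a large $h_j$ keeps this correction from increasing the order of the variance.

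## 4 Statistical Learning Theory

In this section, we establish the minimax rate and then examine the roles of unknown cut points and Fisher consistency. For a class $\mathcal P$, define
$$\mathfrak R_n(\mathcal P)=\inf_{\hat\beta}\sup_{P\in\mathcal P}\{E_P|\hat\beta-\beta|^2\}^{1/2},\qquad r_{n,K}=n^{-1/2}+(nK)^{-s/(2s+1)}.$$
Throughout, $M$ is fixed and exceeds a constant depending only on $p$, and $n\ge n_0(s,p,M)$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $s,p,M$ and the kernel, but never on $n$ or $K$.

### 4.1 Minimax Convergence Rate

**Theorem 4.1 (Upper Bound).** For $1\le s\le2$ and every $K\ge2$, the estimator of Section 3 satisfies
$$\sup_{P\in\mathcal P_K}\{E_P|\hat\beta-\beta|^2\}^{1/2}\lesssim r_{n,K}+(\log n/n)^{s^2/(2s+1)}.$$

**Theorem 4.2 (Lower Bound).** There is an absolute constant $C_*$ such that, for $1\le s\le2$ and every $K\ge2$,
$$\mathfrak R_n(\mathcal P_K)\gtrsim r_{n,K}+n^{-s^2/(2s+1)}(\log n)^{-C_*}.$$

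To understand the last term, note that a cut point can be located only to about $\lambda=n^{-s/(2s+1)}$. Over this distance, a contrast can depart from linearity by $\lambda^s$. The proof of Theorem 4.2 arranges these departures so that they imitate the same change of slope at every boundary.

Comparing $s^2/(2s+1)$ with $1/2$ gives the following result.

**Corollary 4.3.** Let $s_*=(1+\sqrt3)/2\approx1.366$.

1. If $1\le s<s_*$, then $\sqrt n\,\inf_{K\ge2}\mathfrak R_n(\mathcal P_K)\to\infty$.
2. If $s_*<s\le2$, then $\mathfrak R_n(\mathcal P_K)\asymp r_{n,K}$. This is $O(n^{-1/2})$ if and only if $K\gtrsim n^{1/(2s)}$.

Below $s_*$, increasing $K$ beyond $n^{s-1}$ improves the rate by at most a logarithmic factor. In particular, at $s=1$, arbitrarily many parallel boundaries give the same exponent as one boundary.

### 4.2 Known Cut Points

**Theorem 4.4.** Suppose that $1<s\le2$ and that the estimator is also given $c_1,\dots,c_{K-1}$. Then the minimax risk over $\mathcal P_K$ is of exact order $r_{n,K}$, for every $K\ge2$.

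Thus, for $s>1$, the last term in Theorem 4.2 is due to not knowing how the treatment labels sit on the scale of the score. For example, take $s=5/4$ and $K\ge n^{2/5}$. The rate is $n^{-1/2}$ with known cut points. With unknown cut points it is $n^{-25/56}$, up to logarithms.

### 4.3 Fisher Consistency and Unimodal Rewards

Let $\mathcal P_K^*\subset\mathcal P_K$ consist of the distributions for which, almost surely, $Q(X,\cdot)$ increases strictly to a unique maximum, decreases strictly afterwards, and satisfies (1). In this class, $\beta$ is the slope of the reward-maximizing ITR.

**Theorem 4.5.** For $1\le s\le2$ and $40\le K\le n^{s/(2s+1)}$, Theorems 4.1 and 4.2 hold with $\mathcal P_K^*$ in place of $\mathcal P_K$.

When $s<s_*$, we have $s-1<s/(2s+1)$. This range of $K$ therefore extends past the point at which pooling stops improving the exponent.

## 5 Conclusion

Under (A1)–(A4), the $K-1$ duplicates are worth $\min\{K,n^{s-1},n^{1/(2s)}\}$ independent copies of a binary trial for estimating the slope, up to logarithmic factors. The bound $n^{s-1}$ comes from the unknown cut points. The bound $n^{1/(2s)}$ comes from reusing the same patients.

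Several questions remain. We have not determined the exact logarithmic factor, so root-$n$ estimation at $s=s_*$ is undecided. For $s<s_*$ and $K>n^{s/(2s+1)}$, the shape restrictions in $\mathcal P_K^*$ may permit a faster rate. Finally, our estimator uses the value of $s$ and starts from a nonconvex search. We do not claim that the GOWL hinge estimator attains these rates.

## Supplementary Materials

### S.1 Proofs of the Upper Bounds

Here $k$ ranges over the $N$ retained duplicates. Their cut points are separated by at least a constant multiple of $1/N$. For a random vector, $\operatorname{Var}$ denotes the trace of its covariance matrix.

For $s>1$, put $\alpha_k(v)=\partial_z\Delta_k(c_k,v)f(c_k\mid v)$. Conditions (A2)–(A4) give $M^{-2}\le\alpha_k\le M^2$ and
$$\Delta_k(z,v)f(z\mid v)=\alpha_k(v)(z-c_k)+O(|z-c_k|^s),\qquad|z-c_k|\le1/M.\tag{3}$$
The eigenvalues of $\Gamma_k=E\{\alpha_k(V)\tilde V\tilde V^T\}$ are therefore bounded away from zero and infinity. Write $\sigma^2(a)=n^{-1}+(nNa)^{-1}$.

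**Lemma S.1.** Let $s>1$.

(i) If $a+|\theta_k-\theta|$ is sufficiently small, then, with $e=\theta_k-\theta$,
$$E\hat S_k(\theta,a)=\Gamma_ke+O(a^s+|e|^s),\qquad E\hat\Gamma_k(\theta,a)=\Gamma_k+O\{(a^s+|e|^s)/a\}.$$
Also, $\operatorname{Var}\hat S_k(\theta,a)\lesssim(na)^{-1}$.

(ii) Suppose either that $|\vartheta_k-\theta_k|\lesssim a$ for all $k$, or that $\vartheta_k=(-c_k,b^T)^T$ for a common $b$. For fixed matrices $B_k$ and vectors $x_k$,
$$\operatorname{Var}\Big\{\frac1N\sum_kB_k\hat S_k(\vartheta_k,a)\Big\}\lesssim\frac{\sigma^2(a)}N\sum_k\|B_k\|^2,$$
$$\operatorname{Var}\Big\{\frac1N\sum_kB_k\hat\Gamma_k(\vartheta_k,a)x_k\Big\}\lesssim\frac{\sigma^2(a)}{a^2N}\sum_k\|B_k\|^2|x_k|^2.$$

*Proof.* Condition on $V$ and substitute $z-c_k=ay+e^T\tilde V$. The expectations follow from (3), together with $\int\kappa=-\int y\kappa'=1$ and $\int y\kappa=\int\kappa'=0$. Each window $\{|U+\theta^T\tilde V|\le a\}$ has probability at most $2Ma$, which gives the variance in (i).

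In either case of (ii), an observation lies in $O(Na+1)$ windows. By Cauchy–Schwarz, its summand in the first average has second moment at most a constant times
$$N^{-2}(Na+1)\sum_k\|B_k\|^2/a.$$
Dividing by the fold size gives the first bound. The second has an additional factor $a^{-2}$. ∎

**Proof of Theorem 4.1.**

*Step 1: the preliminary estimators.* Write $I_\theta=I(U+\theta^T\tilde V>0)$ and $q(\theta)=P(I_\theta\ne I_{\theta_k})$. By (A1) and (A4), for $\theta\in\Theta$,
$$q(\theta)\gtrsim E\min\{|(\theta-\theta_k)^T\tilde V|,1/M\}\gtrsim|\theta-\theta_k|.$$
The event $|Z-c_k|\le q(\theta)/(4M)$ has probability at most $q(\theta)/2$. Hence (A2) and (A3) give
$$E\{Y_k(I_{\theta_k}-I_\theta)\}\gtrsim q(\theta)^2.$$

Cover $\Theta$ by cubes of side $1/n$. Within a cube, $I_\theta$ varies only on a slab of probability $O(1/n)$. Apply Bernstein's inequality at the centers and to the slab counts. With probability at least $1-n^{-3}$, simultaneously over $\theta$ and the $N\le n$ duplicates,
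$$|(\mathbb P_n-E)\{Y_k(I_\theta-I_{\theta_k})\}|\lesssim\sqrt{q(\theta)\log n/n}+\log n/n.$$
Consequently $\max_k|\theta_k^\circ-\theta_k|\lesssim(\log n/n)^{1/3}$ on this event. This proves the case $s=1$.

Now let $s>1$. The last error is $O(L)$, and $\log n/(nL)=L^{2s}$. Lemma S.1(i) and Bernstein's inequality on fold 2 give, for all $k$ with probability at least $1-2n^{-3}$,
$$\hat S_k(\theta_k^\circ,L)=\Gamma_k(\theta_k-\theta_k^\circ)+O(L^s),\qquad\tilde\Gamma_k=\Gamma_k+O(L^{s-1}).$$
Writing $e_k=\theta_k-\tilde\theta_k$, we obtain
$$|e_k|\lesssim L^s,\qquad\|\tilde\Gamma_k-\Gamma_k\|\lesssim L^{s-1},\qquad\|\tilde\Gamma_k^{-1}\|\lesssim1.\tag{4}$$
The exceptional event is negligible because $\hat\beta$ is bounded. From now on, condition on folds 1 and 2 and assume (4).

*Step 2: bias.* Since $h\ge L^s$ and $2^j\le L/h$, we have $h\le h_j\le h^{1/s}$. For $a\in\{h,h_0,\dots,h_J\}$, Lemma S.1(i) gives
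$$E\hat e_k(a)=e_k+\tilde\Gamma_k^{-1}(\Gamma_k-\tilde\Gamma_k)e_k+O(a^s)=e_k+O(L^{2s-1}+a^s).\tag{5}$$
Using $\ell_J>L/2$ for the last increment, it also gives
$$E(G_{k,j}-G_{k,j+1})=O(\ell_j^{s-1}),\qquad\sum_{j=0}^JE(G_{k,j}-G_{k,j+1})=\Gamma_k-\tilde\Gamma_k+O(h^{s-1}).\tag{6}$$

Folds 3 and 4 are independent, so the expectations of the products in (2) factor. Use the first form of (5) for $\hat e_k(h)$ and the second for $\hat e_k(h_j)$. The terms $\tilde\Gamma_k^{-1}(\Gamma_k-\tilde\Gamma_k)e_k$ cancel, leaving
$$|E\hat\theta_k-\theta_k|\lesssim h^s+h^{s-1}L^s+\sum_{j=0}^J\ell_j^{s-1}(h_j^s+L^{2s-1}).$$
Here $\ell_j^{s-1}h_j^s=2^{-j}h^s$ and $\sum_j\ell_j^{s-1}\lesssim L^{s-1}$. Moreover, $L^{3s-2}\le L^{s^2}\le h^s$, because $3s-2\ge s^2$ on $[1,2]$. The bias is therefore $O(h^s)$.

*Step 3: variance.* By Lemma S.1(ii), the average of the $\hat e_k(h)$ has variance $O\{\sigma^2(h)\}$. Since $nh^{2+1/s}\ge nL^{2s+1}\ge1$,
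$$E|\hat e_k(h_j)|^2\lesssim L^{2s}+h_j^{2s}+(nh_j)^{-1}\lesssim2^jh^2.$$

Consider the average over $k$ of the $j$th correction in (2), and decompose its variance by conditioning on fold 3. By Lemma S.1(ii), the expected conditional variance is at most a constant times
$$\sigma^2(h)\ell_j^{-2}\,2^jh^2=2^{-j}\sigma^2(h).$$
By (6) and the same lemma, the conditional mean has variance $O\{\ell_j^{2s-2}\sigma^2(h)\}$. The standard deviations sum over $j$ to $O\{\sigma(h)\}$.

Finally, $\sigma^2(h)\le n^{-1}+h^{2s}$, and projection cannot increase the error. The root mean squared error is $O(n^{-1/2}+h^s)$. Since $(nN)^{-s/(2s+1)}\lesssim r_{n,K}$, the theorem follows. ∎

**Proof of the upper bound in Theorem 4.4.** Keep folds 1 and 2, assume (4), and now take $h=(nN)^{-1/(2s+1)}$. Let $\beta^{(0)}$ be the slope component of one $\tilde\theta_k$. The ball of radius $L$ around $\beta^{(0)}$ contains $\beta$.

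Given $\beta^{(i)}$, put $\vartheta_k=(-c_k,\beta^{(i)T})^T$. On a fresh fold, add to $\beta^{(i)}$ the slope component of $N^{-1}\sum_k\tilde\Gamma_k^{-1}\hat S_k(\vartheta_k,h)$. Project the result onto the ball to obtain $\beta^{(i+1)}$.

Let $\epsilon_i$ be the conditional root mean squared error of $\beta^{(i)}$. As $|\beta^{(i)}-\beta|\le2L$, Lemma S.1 gives
$$\epsilon_{i+1}\lesssim L^{s-1}\epsilon_i+h^s+\sigma(h).$$
A fixed number of steps exceeding $(2s+1)/(2s-2)$ gives error $O(r_{n,K})$. A final projection onto $[-1,1]^p$ controls the event on which (4) fails. ∎

### S.2 A Family of Trials

Let $U$ be uniform on $[1/5,4/5]$, and let $V$ be independently uniform on $\{0,1\}^p$. In the rest of the proofs, $x$ denotes a value of $U$, $v$ a value of $V_1$, and $u\in[0,1]$ a rescaled treatment level.

Call $\mu(x,v,u)=x+e(x,v,u)$, defined for all $x\in\mathbb R$, *admissible* if $e$ is continuously differentiable in $(x,u)$ and
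$$|e|\le\tfrac1{50},\qquad|\partial_xe|,|\partial_ue|\le\tfrac12,\qquad|\partial_xe(x,v,u)-\partial_xe(x',v,u)|\le|x-x'|^{s-1}.$$
We will use the following elementary fact. If $|e'|\le b/\ell$ and $|e''|\le b/\ell^2$, then
$$|e'(x)-e'(x')|\le2b\ell^{-s}|x-x'|^{s-1}.\tag{7}$$

Put $\rho(y)=y-y^3/6$ and $W(u)=\min\{8u,1,8(1-u)\}$. Define
$$F(x,v,u)=\tfrac1{20}W(u)\rho\{u-\mu(x,v,u)\},\qquad Q(x,v,a)=K\int_{(a-1)/K}^{a/K}\partial_uF(x,v,u)\,du.$$
For admissible $\mu$, we have $|Q|\le1/2$ on the support of $X$. Let $P_\mu$ be the trial in which $R\in\{-1,1\}$ has conditional mean $Q$.

**Lemma S.2.** Let $\mu$ be admissible, with $\mu(x,0,u)$ free of $u$. Define $c_k$ by $\mu(c_k,0,k/K)=k/K$. Suppose that, for some $t\in[0,1/100]$,
$$\mu(c_k-t,1,k/K)=k/K,\qquad k=1,\dots,K-1.\tag{8}$$
Then $P_\mu\in\mathcal P_K$, with cut points $c_k$ and $\beta=(t,0,\dots,0)^T$. If also $\mu(x,1,u)$ is free of $u$ and $K\ge40$, then $P_\mu\in\mathcal P_K^*$.

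*Proof.* Since $F$ vanishes at $u=0$ and $u=1$, we have $\sum_aQ(x,v,a)=0$. At $u=k/K$,
$$\Delta_k=-\frac{F(x,v,u)}{u(1-u)}=\frac{W(u)}{20u(1-u)}\,\rho\{\mu(x,v,u)-u\}.$$
The function $x\mapsto\mu(x,v,u)-u$ has derivative in $[1/2,3/2]$ and vanishes at $c_k-tv$. This gives (A2) and the margin. It also gives $c_{k+1}-c_k\ge2/(3K)$. For $k\in\mathcal K$, we have $c_k\in[0.23,0.77]$, while $f(\cdot\mid v)$ is constant on $[0.21,0.8]$. Conditions (A1) and (A4) follow from admissibility for $M$ large enough.

Now suppose that $\mu$ is free of $u$. On $[1/8,7/8]$,
$$20\,\partial_uF=1-(u-\mu)^2/2.$$
On $(0,1/8)$, the derivative of $20\,\partial_uF$ is $8\{2\rho'(u-\mu)+u\rho''(u-\mu)\}>0$, and its jump at $1/8$ is upward. The right end is symmetric. Thus $\partial_uF$ increases strictly before $\mu$ and decreases strictly after it.

Since $\mu\in[0.18,0.82]$ and $K\ge40$, the cell containing $\mu$ and its two neighbors lie in $[1/8,7/8]$. There, a cell average decreases with the distance of its midpoint from $\mu$. Hence $Q(x,v,\cdot)$ is almost surely strictly unimodal, with maximizer $\lceil K\mu\rceil$. This maximizer exceeds $k$ exactly when $\mu>k/K$, which proves (1). ∎

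We use Le Cam's bound in the following form. Suppose that two mixtures of $n$-sample laws have slopes a distance $t$ apart and total variation distance at most $1/2$. Then the minimax risk is at least $t/4$.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $(-1,1)$.

**The lower bound $r_{n,K}$.** Compare $\mu=x$ with $\mu=x+v\,e(x)$. Their conditional means differ by $O(|e(x)|)$, so the Kullback–Leibler divergence between the samples is $O\{nEe(U)^2\}$. Let $c>0$ be a small constant.

Taking $e\equiv t=cn^{-1/2}$ gives the lower bound $n^{-1/2}$.

Next put $h=(nK)^{-1/(2s+1)}$. If $h>1/(2K)$, then $h^{2s}<2/n$ and nothing more is needed. Otherwise, take
$$t=ch^s,\qquad e(x)=t\sum_{k=1}^{K-1}\chi\{(x-k/K)/h\}.$$
The bumps do not overlap, so (7) gives admissibility. Condition (8) holds because $t\le h/2$. The divergence is $O(nKht^2)=O(c^2)$.

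In both comparisons $c_k=k/K$ under each hypothesis, and $\mu$ is free of $u$. Thus the lower bound $r_{n,K}$ holds with known cut points, which completes Theorem 4.4. It also holds over $\mathcal P_K^*$ when $K\ge40$.

### S.3 An Interpolation Lemma

For the remaining term, we perturb $\mu$ by a random path that moves between finitely many heights. Even-ranked heights will correspond to one slope, and odd-ranked heights to another. The difficulty is to maintain (8) where different paths cross or merge.

Put $m=\lceil\log_2n\rceil$ and $\delta=1/(2m+2)$. We first choose two sets of *nodes* $\mathcal N_0,\mathcal N_1\subset[0,1]$. Each has $m+1$ points, at least $\delta$ apart. We require that the numbers
$$\log\frac{|a-a'|}{|b-b'|},\tag{9}$$
indexed by the two-element subsets $\{a,a'\}\subset\mathcal N_0$ and $\{b,b'\}\subset\mathcal N_1$, be at least $\delta^9$ apart.

To see that such sets exist, draw the $i$th node of each set independently and uniformly from $[2i\delta,(2i+1)\delta]$, for $0\le i\le m$. Given two different expressions (9), some node occurs in only one of them. Their difference is monotone in that node, with derivative at least one in absolute value. They are therefore within $\delta^9$ with probability at most $2\delta^8$. The union bound over at most $(m+1)^8$ pairs is less than one.

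The *parity* of a node is the parity of its rank $i$. A *path* is a pair $\omega=(a,b)\in\mathcal N_0\times\mathcal N_1$ whose nodes have a common parity $j\in\{0,1\}$.

Put
$$B=20\log n,\qquad w=B(r-1/2),\qquad\phi_0(r)=1/(1+e^{-w}).$$
Given $0<\tau\le\varepsilon\le(\log n)^{-13}$, define for each path
$$\gamma_\omega(r)=\{1-\phi_0(r)\}a+\phi_0(r)b,\qquad\eta_\omega(r)=j\varepsilon+\gamma_\omega(r+j\tau),\qquad H_\omega=\frac{\eta_\omega-\gamma_\omega}{\varepsilon}.$$
Call a function *tame* if it and its partial derivatives through order three are bounded by $(\log n)^C$ for large $n$. Here $C$ is absolute, and in particular does not depend on $\tau$ or $\varepsilon$.

**Lemma S.3.** There are tame functions $d(r)$ and $\psi(r,\eta)$, with $d=0$ outside $[1/4,3/4]$ and $\psi=0$ for $|\eta|\ge2$, such that
$$a\,d(r)+\psi\{r,\eta_\omega(r)\}=H_\omega(r)\tag{10}$$
for every $r\in\mathbb R$ and every path $\omega=(a,b)$ of either parity. The same holds with $\mathcal N_0$ and $\mathcal N_1$ interchanged.

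*Proof.* The functions $\gamma_\omega$ and $\eta_\omega$ are tame. So is
$$H_\omega(r)=j+(\tau/\varepsilon)\int_0^j\gamma_\omega'(r+y\tau)\,dy.$$

*Step 1: where paths are close.* Put $w_0=\log(1/\delta)$. Suppose that distinct paths $\omega=(a,b)$ and $\omega'=(a',b')$ satisfy $|\eta_\omega(r)-\eta_{\omega'}(r)|\le\delta^{11}$. For large $n$, every path has $|\eta_\omega-\gamma_\omega|\le(1+B)\varepsilon\le\delta^{11}/2$. Hence
$$|(1-\phi_0)(a-a')+\phi_0(b-b')|\le2\delta^{11}.\tag{11}$$
We claim that one of the following holds.

* (a) $(a-a')(b-b')<0$ and $|w-w_{\omega\omega'}|\le\delta^9/4$, where $w_{\omega\omega'}\in[-w_0,w_0]$ is the number (9).
* (b) $a=a'$ and $w\le-w_0-3$.
* (c) $b=b'$ and $w\ge w_0+3$.

If the two differences are nonzero and have the same sign, the left side of (11) is at least $\delta$, which is impossible. If they have opposite signs, it is at least $(\delta/2)(1-e^{-|w-w_{\omega\omega'}|})$, which gives (a). If $a=a'$, then $\phi_0\le2\delta^{10}$, which gives (b). Case (c) is symmetric.

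*Step 2: crossings.* Define
$$d(r)=\sum\chi\{2(w-w_{\omega\omega'})/\delta^9\}\,\frac{H_\omega(r)-H_{\omega'}(r)}{a-a'},$$
where the sum is over unordered pairs of paths with $(a-a')(b-b')<0$. Such a pair is determined by $\{a,a'\}$ and $\{b,b'\}$. By the separation of the numbers (9), at most one summand is nonzero at any $r$.

The function $d$ is tame and vanishes for $|w|\ge w_0+1$. For large $n$, it therefore vanishes outside $[1/4,3/4]$. Set $T_\omega=H_\omega-a\,d$. In case (a), we have $T_\omega(r)=T_{\omega'}(r)$.

*Step 3: mergers.* In cases (b) and (c), the paths share a node and hence a parity $j$, and $d(r)=0$. The ratio $(T_\omega-T_{\omega'})/(\eta_\omega-\eta_{\omega'})$ equals, respectively,
$$\frac1\varepsilon\left\{1-\frac{\phi_0(r)}{\phi_0(r+j\tau)}\right\}=\frac{1-e^{-jB\tau}}\varepsilon\{1-\phi_0(r)\}$$
and
$$\frac1\varepsilon\left\{1-\frac{1-\phi_0(r)}{1-\phi_0(r+j\tau)}\right\}=\frac{1-e^{jB\tau}}\varepsilon\phi_0(r).$$
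Both functions are tame and depend on the paths only through $j$. Using smooth cutoffs in $w$, choose a tame $\zeta_j(r)$ that equals the first for $w\le-w_0-3$, the second for $w\ge w_0+3$, and zero for $|w|\le w_0+1$.

For a path of parity $j$, let
$$\Pi_\omega(r,\eta)=T_\omega(r)+\zeta_j(r)\{\eta-\eta_\omega(r)\}.$$
The three cases together show that
$$|\eta_\omega(r)-\eta_{\omega'}(r)|\le\delta^{11}\quad\Longrightarrow\quad\Pi_{\omega'}\{r,\eta_\omega(r)\}=T_\omega(r).\tag{12}$$

*Step 4: extension.* Order the paths arbitrarily, put $\chi_\omega=\chi[\{\eta-\eta_\omega(r)\}/\delta^{11}]$, and define
$$\psi=\sum_\omega\Pi_\omega\,\chi_\omega\prod_{\omega'<\omega}(1-\chi_{\omega'}).$$
There are at most $(m+1)^2$ paths, and each cutoff is tame with values in $[0,1]$. Thus $\psi$ is tame, and it vanishes for $|\eta|\ge2$. At $\eta=\eta_\omega(r)$, the weights sum to one because $\chi_\omega=1$. By (12), every $\Pi_{\omega'}$ with nonzero weight equals $T_\omega(r)$. This proves (10). The requirement on the nodes is symmetric in the two sets. ∎

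### S.4 Proofs of Theorems 4.2 and 4.5

For a large absolute constant $C_1\ge13$, set
$$\ell=n^{-1/(2s+1)},\qquad\lambda=\ell^s(\log n)^{-C_1},\qquad t=\lambda^s(\log n)^{-C_1}.$$
Then $t\ge n^{-s^2/(2s+1)}(\log n)^{-3C_1}$. In view of Section S.2, it suffices to show that the minimax risk is at least $t/4$.

*Step 1: construction.* For $i\in\mathbb Z$, write $\mathcal N_i=\mathcal N_{i\bmod2}$. Apply Lemma S.3 to $(\mathcal N_i,\mathcal N_{i+1})$ with $\tau=t/\ell$ and $\varepsilon=t/\lambda$, obtaining $(d_i,\psi_i)$.

Using fixed smooth cutoffs, modify $\phi_0$ outside $[1/4,3/4]$ to a function $\phi:\mathbb R\to[0,1]$ that is zero for $r\le1/8$ and one for $r\ge7/8$. Since $e^{-B/4}=n^{-5}$, the difference $\phi-\phi_0$ and its first two derivatives are $O(B^2n^{-5})$. Fix a smooth $\pi\ge0$, supported in $[-1/16,17/16]$, with $\sum_i\pi(r-i)=1$.

For $\xi\in[0,1]^{\mathbb Z}$, put $r_i=x/\ell-i$ and define
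$$g_\xi(x)=\lambda\sum_i\xi_i\{\phi(r_i+1)-\phi(r_i)\},\qquad D_\xi(x)=t\sum_i\xi_id_i(r_i),$$
$$\Psi(x,y)=t\sum_i\pi(r_i)\psi_i(r_i,y/\lambda),$$
$$\mu_\xi(x,v,u)=x+g_\xi(x)+v\{D_\xi(x)+\Psi(x,u-x)\}.\tag{13}$$

For $q\le2$, the order-$q$ derivatives of $g_\xi$, $D_\xi$ and $\Psi(x,u-x)$ are bounded by $(\log n)^C$ times $\lambda\ell^{-q}$, $t\ell^{-q}$ and $t\lambda^{-q}$, respectively. Here $C$ does not depend on $C_1$. Take $C_1>C$. By (7), all the norms in the definition of admissibility tend to zero, uniformly in $\xi$.

*Step 2: parity determines the slope.* Suppose that $\xi_i\in\mathcal N_i$ for all $i$, and that all these nodes have the same parity $j$. Define
$$y_\xi(x)=jt+g_\xi(x+jt),\qquad e_\xi(x)=y_\xi(x)-g_\xi(x)-D_\xi(x)-\Psi\{x,y_\xi(x)\}.$$
When $r_i\in[-1/8,9/8]$, we have
$$g_\xi(x)=\lambda[\{1-\phi(r_i)\}\xi_i+\phi(r_i)\xi_{i+1}],\qquad D_\xi(x)=t\xi_id_i(r_i).$$

On the support of $\pi(r_i)$, replacing $\phi$ by $\phi_0$ in this formula turns $g_\xi$ and $y_\xi$ into $\lambda\gamma_\omega(r_i)$ and $\lambda\eta_\omega(r_i)$, where $\omega=(\xi_i,\xi_{i+1})$. By (10), the expression $y_\xi-g_\xi-D_\xi-t\psi_i(r_i,y_\xi/\lambda)$ then vanishes identically. The function $e_\xi$ is the sum of these expressions with weights $\pi(r_i)$. The bound on $\phi-\phi_0$, the tameness of $\psi_i$, and $\ell^{-2}\le n^{2/3}$ therefore give $\|e_\xi\|_{C^2}\le n^{-4}$.

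Consequently $\bar\mu_\xi=\mu_\xi+v\,e_\xi(x)$ is admissible. Given any $u\in[0,1]$, let $c$ solve $c+g_\xi(c)=u$, and put $x=c-jt$. Then $u-x=y_\xi(x)$, so
$$\bar\mu_\xi(x,1,u)=x+y_\xi(x)=u.$$
Thus (8) holds with shift $jt$, for every $K$. By Lemma S.2, $P_{\bar\mu_\xi}\in\mathcal P_K$ has slope $(jt,0,\dots,0)^T$.

The $n$-sample laws under $\bar\mu_\xi$ and $\mu_\xi$ are at total variation distance $O(n^{-3})$. We may therefore compare mixtures of the laws $P_{\mu_\xi}$, whose definition (13) does not involve $j$.

*Step 3: the parity cannot be learned.* For a node set $a_0<\dots<a_m$, the divided difference weights $\prod_{l\ne q}(a_q-a_l)^{-1}$ alternate in sign and annihilate polynomials of degree below $m$. Normalize their absolute values separately over even and odd $q$. This gives two probability measures, one on each parity, with equal moments through order $m-1$. Under hypothesis $j$, draw the $\xi_i$ independently from the measures of parity $j$ on $\mathcal N_i$.

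Only $O(1/\ell)$ coordinates affect the data. We change their distributions one at a time. Fix all coordinates except $\xi_i=z$, and write $Q_z$ for the conditional mean under $P_{\mu_\xi}$.

The coefficient of $z$ in (13) is free of $u$ and bounded by $2\lambda$. It vanishes outside an $x$-interval $\mathcal I$ of length $2\ell$. Since $\rho$ is a cubic, $Q_z$ is a polynomial in $z$, and
$$|Q_z-Q_0|\lesssim\lambda\,I(U\in\mathcal I)\qquad\text{for complex }|z|\le2.$$
The likelihood ratio of the sample relative to $z=0$ is the polynomial
$$\mathcal L(z)=\prod_{l=1}^n\left\{1+\frac{R_l(Q_z-Q_0)(X_l,A_l)}{1+R_lQ_0(X_l,A_l)}\right\}=\sum_q\mathcal L_qz^q.$$
For $|z|=2$,
$$E_0|\mathcal L(z)|^2=\left(1+E\frac{|Q_z-Q_0|^2}{1-Q_0^2}\right)^n\le\exp\{O(n\ell\lambda^2)\}=O(1).$$
Parseval's identity on this circle gives $\sum_q4^qE_0|\mathcal L_q|^2=O(1)$. Hence $E_0|\mathcal L_q|\lesssim2^{-q}$.

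The two distributions of $\xi_i$ are supported in $[0,1]$ and have equal moments below order $m$. Their mixtures are therefore within total variation distance
$$\sum_{q\ge m}E_0|\mathcal L_q|\lesssim2^{-m}\le1/n.$$
This bound is uniform in the other coordinates. Summing over coordinates, the two full mixtures are at distance $O\{1/(n\ell)\}=o(1)$. Le Cam's bound proves Theorem 4.2.

*Step 4: unimodal rewards.* Suppose that $40\le K\le n^{s/(2s+1)}$, so that $K\lambda\to0$. In $\mu_\xi$ and $\bar\mu_\xi$, keep $e_\xi$ unchanged and replace $\Psi(x,u-x)$ by
$$\sum_{k=1}^{K-1}\Psi(x,k/K-x).$$
The $k$th summand vanishes unless $|x-k/K|<2\lambda$. The supports are disjoint, so the derivative bounds of Step 1 are unchanged.

At $x=c_k-jt$, we have $|k/K-x|=|y_\xi(x)|\le\lambda+t<2\lambda$. Only the $k$th summand can be nonzero there, so (8) still holds. The new $\bar\mu_\xi$ is free of $u$, and Lemma S.2 places its law in $\mathcal P_K^*$. Step 3 is unchanged because the replaced term does not involve $\xi$. The upper bound is inherited from $\mathcal P_K$, which completes the proof of Theorem 4.5. ∎

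## References

Banerjee, M., Durot, C. and Sen, B. (2019). Divide and conquer in nonstandard problems and the super-efficiency phenomenon. *Annals of Statistics* 47.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

Cardoso, J. S. and Pinto da Costa, J. F. (2007). Learning to classify ordinal data: the data replication method. *Journal of Machine Learning Research* 8.

Chen, J., Fu, H., He, X., Kosorok, M. R. and Liu, Y. (2017). Estimating individualized treatment rules for ordinal treatments. arXiv:1702.04755.

Chen, S. and Khan, S. (2003). Rates of convergence for estimating regression coefficients in heteroskedastic discrete response models. *Journal of Econometrics* 117.

Chen, X., Jing, W., Liu, W. and Zhang, Y. (2024). Distributed estimation and inference for semiparametric binary response models. *Annals of Statistics* 52.

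Feng, H., Ning, Y. and Zhao, J. (2022). Nonregular and minimax estimation of individualized thresholds in high dimension with binary responses. *Annals of Statistics* 50.

Horowitz, J. L. (1992). A smoothed maximum score estimator for the binary response model. *Econometrica* 60.

Horowitz, J. L. (1993). Optimal rates of convergence of parameter estimators in the binary response model with weak distributional assumptions. *Econometric Theory* 9.

Ibragimov, I. A., Nemirovskii, A. S. and Khas'minskii, R. Z. (1987). Some problems on nonparametric estimation in Gaussian white noise. *Theory of Probability and Its Applications* 31.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics* 18.

Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 57.

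Lee, M.-J. (1992). Median regression for ordered discrete response. *Journal of Econometrics* 51.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Manski, C. F. (1975). Maximum score estimation of the stochastic utility model of choice. *Journal of Econometrics* 3.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Shi, C., Lu, W. and Song, R. (2018). A massive data framework for M-estimators with cubic-rate. *Journal of the American Statistical Association* 113.

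Zhao, Y., Zeng, D., Rush, A. J. and Kosorok, M. R. (2012). Estimating individualized treatment rules using outcome weighted learning. *Journal of the American Statistical Association* 107.
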